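# The Price of Remote Control under Denial-of-Service: A Tight Worst-Case Gap for Lightly Damped Linear Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Tesi showed that a remote controller with an actuator buffer of $h$ entries comes within $O(1/h)$ of the Denial-of-Service (DoS) tolerance of a co-located controller. We show that, in the worst case, no controller can remove this gap. We consider linear processes of arbitrary finite dimension with $\|A\|\le\Omega$, whose Euclidean norm grows at rate at most $\beta$ in open loop and decays at rate at least $\alpha$ under some state feedback. The class is lightly damped: these rates, the symmetric part of $A$ and the feedback term are small compared with $\Omega$. For long outages of length $p$, the necessary and sufficient buffer size over the class is $\frac{\beta}{\alpha+\beta}\frac{\Omega p}{\pi}$, up to a factor that tends to one with lighter damping. Sufficiency holds for every actuator period $\delta\le3/\Omega$. Necessity is witnessed by one controllable process that defeats every controller and every $\delta$. For fixed $\delta\le 3/\Omega$, this determines the coefficient of the $1/h$ gap up to the same factor. The witnesses are resonant and their number of inputs grows with $h$.

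## 1. Introduction

A feedback loop closed over a network can be destabilized by an attacker who merely blocks transmissions. De Persis and Tesi (2015) described such DoS attacks through bounds on their frequency and duration. In that model, a predictor placed at the actuator tolerates every attack that is too weak to block all transmissions (Feng and Tesi, 2016).

If the controller is remote, it can send packets of future inputs to a buffer at the actuator (Bemporad, 1998; Quevedo and Nešić, 2011). Analyses of packetized control often assume that the packet outlasts every outage, as in Nagahara, Quevedo and Østergaard (2013). Feng and Tesi (2017) allowed longer outages. They proved that a buffer of $h$ entries loses at most $O(1/h)$ of the co-located tolerance. Their constant is built from Lyapunov rates and matrix norms, and does not involve the dimension of the process.

That result is a sufficient condition for one controller, and the gap could be an artifact of the design. A packet longer than the controllability index can hold an entire deadbeat input, after which outages cause no further growth of the predicted state. Liu, Sun, Wang, Bullo and Chen (2021) use this mechanism for quantized control under DoS. Converse results are available for limited data rates (Feng, Cetinkaya, Ishii, Tesi and De Persis, 2018), but we know of none for the buffer size at fixed Lyapunov rates. A single-input process with more than $h$ resonant modes does not give one, since its Lyapunov rates degenerate as $h$ grows (Proposition 1 below).

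We answer the question for lightly damped classes of processes, in three steps.

1. Keeping the rates and norm bounds fixed, we construct a finite-dimensional process that cannot be stabilized on any periodic schedule with too few input updates. The controller may be nonlinear, may know the attack in advance, and may choose its sampling period after seeing the process.
2. We give a linear controller that needs only slightly more buffer entries than this lower bound. The time spanned by the entries can be arbitrarily short.
3. We deduce the coefficient of the $1/h$ gap for a fixed actuator period.

Several ideas are borrowed. Loss of controllability by resonant sampling goes back to Kalman, Ho and Narendra (1963), and the threshold resembles the density conditions of Landau (1967). Passing to a minimal subspace is a standard step in slope stability (Harder and Narasimhan, 1975). Deriving a good inner product from dimension inequalities is in the spirit of King (1994) and Forster (2002). The controller uses a predictor variable as in Artstein (1982), and a Gaussian-damped sampling series as in Qian (2003) and Schmeisser and Stenger (2007).

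### 1.1 Notation

We write $\mathbb N_0=\{0,1,\dots\}$. A prime denotes transpose and a star denotes adjoint. Norms are Euclidean for vectors and spectral for matrices. The symbols $\preceq,\prec$ refer to the semidefinite order, and $t_+=\max\{t,0\}$.

## 2. Framework and paper outline

### 2.1 Process dynamics and network

We consider
$$\dot x=Ax+Bu+d,\qquad y=x+n,\qquad x(0)=x_0, \tag{1}$$
with bounded disturbance $d$ and noise $n$. Transmissions are attempted at the times $k\Delta$, $k\in\mathbb N_0$. As in Feng and Tesi (2017), the sensor and actuator channels fail together, and computation takes no time. The successful attempts are $z_0<z_1<\cdots$.

Fix $\alpha,\beta,\Omega>0$ and $\gamma\ge\alpha+\beta$. The class $\mathcal P=\mathcal P(\alpha,\beta,\gamma,\Omega)$ consists of the real pairs $(A,B)$, of any finite dimensions, for which some $K$, with $\Phi=A+BK$, gives
$$\Phi+\Phi'\preceq-2\alpha I,\quad -2\gamma I\preceq A+A'\preceq2\beta I,\quad \|BK\|\le\gamma,\quad\|A\|\le\Omega. \tag{2}$$
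Every stabilizable process lies in such a class after a change of coordinates. We set
$$\theta:=\frac{\beta}{\alpha+\beta},$$
and call the class *lightly damped* when $\gamma/\Omega$ is small.

### 2.2 Control objective

The loop is *stable* if, for every $x_0$, its signals are bounded when $d,n$ are bounded and tend to zero when $d,n$ tend to zero. A controller *tolerates* a set of DoS signals if the loop is stable under each of them.

### 2.3 Denial-of-Service: Assumptions

A DoS signal is a union of disjoint intervals, each either a point or closed on the left and open on the right. Attempts in this union fail. Let $\nu(\tau,t)$ count the intervals that begin in $[\tau,t[$, and let $\Xi(\tau,t)$ be the part of $[\tau,t]$ under DoS.

**Assumption 1** (frequency). For some $\eta\ge0$, $\tau_D>0$, we have $\nu(\tau,t)\le\eta+(t-\tau)/\tau_D$ whenever $0\le\tau\le t$.

**Assumption 2** (duration). For some $\kappa\ge0$, $T>1$, we have $|\Xi(\tau,t)|\le\kappa+(t-\tau)/T$ whenever $0\le\tau\le t$.

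We denote by $\mathcal D(\chi,\rho)$ the set of signals that satisfy both assumptions with some parameters obeying
$$\kappa+\eta\Delta\le\chi,\qquad \frac1T+\frac{\Delta}{\tau_D}\le\rho .$$

### 2.4 Previous work and paper outline

A co-located controller tolerates $\mathcal D(\chi,\rho)$ for all $\chi$ and all $\rho<1$ (Feng and Tesi, 2016). For a remote controller with buffer size $h$ and a sufficiently small actuator period $\delta$, Feng and Tesi (2017) give the sufficient condition
$$\rho<1-\frac{\omega_2\,\chi}{(\omega_1+\omega_2)h\delta-\omega_2\Delta}, \tag{3}$$
provided the denominator is positive. Here $\omega_1$ and $\omega_2$ bound the decay and growth of a quadratic Lyapunov function. One sufficiently small $\delta$ serves the whole class $\mathcal P$, so (3) gives a gap of at most $\chi/(h\delta-\Delta)$ on $\mathcal P$.

We prove that, for a lightly damped class, fixed $\delta\le3/\Omega$ and large $h$, the best condition of this kind is
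$$\rho<1-\frac{\beta}{\alpha+\beta}\cdot\frac{\Omega}{\pi}\cdot\frac{\chi-\Delta}{h}, \tag{4}$$
up to a factor $1\pm\varepsilon$ in the last term. The order $1/h$ in (3) is therefore correct, and the Nyquist period $\pi/\Omega$ takes the place of $\delta$. Section 3 defines the admissible controllers, and Section 4 proves (4).

## 3. Remote control architecture

Let $\delta=\Delta/b$ for an integer $b\ge1$. A *remote controller with parameters* $(h,\delta)$ is any rule that produces $h$ input vectors $u_0,\dots,u_{h-1}$ at each time $z_m$. The actuator applies $u_l$ from time $z_m+l\delta$ and holds the last entry. The next packet overwrites the buffer, and $u=0$ before $z_0$.

For given $\mathcal P$ and $\chi$, the *robustness gap* is
$$\mathcal G(h,\delta):=1-\sup\big\{\rho\in\,]0,1[\ :\ \text{each process in }\mathcal P\text{ has such a controller that tolerates }\mathcal D(\chi,\rho)\big\},$$
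with $\sup\emptyset=0$. The controller may depend on the process and on $\chi,\rho$.

A *schedule* of period $p$ is a finite set $\mathcal S\subset[0,p[$ containing $0$. An input *follows* $\mathcal S$ if it is constant between consecutive points of $\mathcal S+p\mathbb N_0$.

## 4. Main result

We start with two facts about DoS signals. We then prove the lower and upper bounds on the buffer size, and finally combine them.

### 4.1 Key lemmas

The first lemma slightly sharpens the outage bound of Feng and Tesi (2016).

**Lemma 1.** If $\chi\ge\Delta$ and $\rho<1$, every signal in $\mathcal D(\chi,\rho)$ satisfies
$$z_0\le p,\qquad z_{m+1}-z_m\le p,\qquad\text{where } p=2\Delta+\frac{\chi-\Delta}{1-\rho}.$$

*Proof.* Suppose that $k\ge1$ consecutive attempts fail, the first at $t'$ and the last at $t=t'+(k-1)\Delta$. Let $\tau\le t'$ be the start of the DoS interval containing $t'$. An interval containing $l$ of these attempts covers a length of at least $(l-1)\Delta$ in $[t',t]$. The first interval also covers $[\tau,t']$. Apply the two assumptions on $[\tau,t+o]$ and let $o\downarrow0$. This gives
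$$k\Delta+(t'-\tau)\le\chi+\rho\,(t-\tau).$$
Hence $k\Delta\le\chi+\rho(k-1)\Delta$, which is equivalent to $(k+1)\Delta\le p$. ∎

**Lemma 2.** Let $k,s\ge1$ be integers and let $f\in\,]0,1[$ satisfy
$$k(1-f)\le\min\{\chi/\Delta-1,\ fs\}.$$
Consider the periodic signal that lets $s$ attempts succeed and then blocks $k$ attempts with intervals of length zero. It belongs to $\mathcal D(\chi,\rho)$ for every $\rho>f$.

*Proof.* Assumption 2 holds with $\kappa=0$ and every $T>1$. Take $\eta=\chi/\Delta$ and $\tau_D=\Delta/f$. A window containing $j$ pulses from $i+1$ bursts has length at least $(j-1+is)\Delta$, and $j\le(i+1)k$. Thus
$$(j-1)(1-f)\le(i+1)k(1-f)\le\eta-1+ifs.$$
This rearranges to $j\le\eta+f(j-1+is)$, which gives Assumption 1. ∎

### 4.2 Processes that no short buffer can stabilize

We work over $\mathbb C$ and return to real matrices at the end. The first step produces a process with many inputs per state, on which $J$ updates per period nevertheless always miss some direction.

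**Lemma 3.** Let $a,p>0$, let $1\le J<N$ be integers, and let $0<r<1-J/N$. There exist a finite-dimensional complex space $X\ne0$, a subspace $\mathcal B\subset X$, and a diagonalizable operator $A$ on $X$ with eigenvalues among
$$\lambda_l=a+\frac{2\pi \mathrm i}{p}\Big(l-\frac{N-1}{2}\Big),\qquad l=0,\dots,N-1,$$
such that:

(i) $\dim\big((\mathcal B+X_0)/X_0\big)>r\dim(X/X_0)$ for every $A$-invariant subspace $X_0\ne X$;

(ii) $\sum_{j=1}^Je^{-A\tau_j}\mathcal B\ne X$ for all $\tau_1,\dots,\tau_J\in\mathbb R$.

*Proof.* Let $\mathcal X$ be the span of the monomials in $w_1,\dots,w_J$ with total degree in $[D,D+N-1]$. Let $A$ multiply the monomials of degree $D+l$ by $\lambda_l$. Then
$$(e^{-At}x)(w)=c(t)\,x(e^{-2\pi\mathrm it/p}w) \tag{5}$$
for a scalar $c(t)\ne0$.

Let $\mathcal Z\subset\mathcal X$ consist of the products of $\prod_j(1-w_j)$ with polynomials whose monomials have degree in $[D,D+N-1-J]$. There are $\binom{e+J-1}{J-1}$ monomials of degree $e$. Hence $\dim\mathcal Z/\dim\mathcal X\to1-J/N$ as $D\to\infty$. Fix $D$ so that this ratio exceeds $r$.

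Among the $A$-invariant subspaces $X\subset\mathcal X$ with $\dim(\mathcal Z\cap X)>r\dim X$, choose one of least dimension. It is nonzero. Put $\mathcal B=\mathcal Z\cap X$. For an invariant $X_0\subsetneq X$, minimality gives $\dim(\mathcal B\cap X_0)\le r\dim X_0$. Subtracting the two inequalities proves (i).

Every element of $\mathcal B$ vanishes on each hyperplane $w_j=1$. By (5), every element of $\sum_je^{-A\tau_j}\mathcal B$ vanishes at the point
$$\big(e^{2\pi\mathrm i\tau_1/p},\dots,e^{2\pi\mathrm i\tau_J/p}\big).$$
Suppose the sum equals $X$ for one vector $\tau$. Since full rank is an open condition, it equals $X$ for all nearby $\tau$. Every polynomial in $X$ then vanishes on a nonempty open subset of the torus, so $X=0$. This contradiction proves (ii). ∎

The second step turns the dimension inequalities (i) into the bounds (2).

**Lemma 4.** For all $\varepsilon,\theta\in\,]0,1[$ there is $c>0$ with the following property. Suppose that $\beta/(\alpha+\beta)=\theta$ and $\alpha+\beta\le c\,\Omega$, and put
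$$a=\varepsilon\beta/4,\qquad r=1-\theta+\varepsilon\theta/2. \tag{6}$$
Let $(X,A,\mathcal B)$ satisfy Lemma 3(i). Assume that all eigenvalues of $A$ have real part $a$ and imaginary part of modulus at most $(1-\varepsilon/2)\Omega$. Then there are an inner product on $X$ and a Hermitian operator $C$ with range in $\mathcal B$ such that
$$A+A^*=2C-2\alpha I,\qquad 0\preceq C\preceq(\alpha+\beta)I,\qquad\|A\|\le\Omega .$$

*Proof.* See Appendix A. ∎

**Theorem 1.** For all $\varepsilon,\theta\in\,]0,1[$ there is $c>0$ with the following property. Let $\mathcal P$ satisfy $\beta/(\alpha+\beta)=\theta$ and $\gamma\le c\,\Omega$. Let $p>0$, and let $J\ge1$ be an integer with
$$J\le(1-\varepsilon)\,\theta\,\frac{\Omega p}{\pi}. \tag{7}$$
Then $\mathcal P$ contains a controllable process such that, for every schedule of period $p$ with at most $J$ points, there is a row vector $\psi\ne0$ with
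$$\psi x(ip)=\mu^i\,\psi x_0\quad(i\in\mathbb N_0),\qquad |\mu|=e^{\varepsilon\beta p/4},$$
for $d=0$ and every input that follows the schedule.

In particular, let $p$ be a multiple of $\Delta$, and let only the attempts at $0,p,2p,\dots$ succeed. Then no remote controller with $h\le J$ stabilizes this process, whatever $\delta$ is.

*Proof.* Take $a,r$ from (6) and $N=\lfloor(1-\varepsilon/2)\Omega p/\pi\rfloor+1$. By (7),
$$\frac JN<\theta\,\frac{1-\varepsilon}{1-\varepsilon/2}\le\theta(1-\varepsilon/2)=1-r .$$
Lemma 3 therefore applies. Since $|\operatorname{Im}\lambda_l|\le\pi(N-1)/p\le(1-\varepsilon/2)\Omega$, so does Lemma 4.

Use orthonormal coordinates for the resulting inner product. Let the columns of $B$ be an orthonormal basis of $\mathcal B$, and set $K=-B^*C$. Then $BK=-C$ and $\Phi+\Phi^*=-2\alpha I$, so all of (2) holds. The pair is stabilizable and has only unstable eigenvalues, so it is controllable. Also,
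$$e^{Ap}=\mu I,\qquad \mu=(-1)^{N-1}e^{ap}.$$

Add points if necessary so that the schedule is $0=\tau_1<\dots<\tau_J<p$, and put $\tau_{J+1}=p$. If the input takes the values $v_1,\dots,v_J$ during the $i$-th period, then
$$Ax((i+1)p)=\mu Ax(ip)+\mu\sum_{j=1}^J\big(e^{-A\tau_j}-e^{-A\tau_{j+1}}\big)Bv_j .$$
Because $e^{-A\tau_{J+1}}=\mu^{-1}e^{-A\tau_1}$, the sum lies in $\sum_{j\le J}e^{-A\tau_j}\mathcal B$. By Lemma 3(ii), some functional $\ell\neq0$ annihilates this subspace. As $A$ is invertible, $\psi=\ell A$ is nonzero and satisfies the claimed identity.

Now regard states and inputs as real vectors of twice the dimension. This preserves (2). Since $\mu$ is real, we may replace $\psi$ by its real part.

Under the stated attack, the input of any remote controller follows the schedule $\{0,\delta,\dots,(h-1)\delta\}\cap[0,p[$. The state is therefore unbounded whenever $\psi x_0\ne0$. ∎

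The construction relies on exact resonance, but nearby processes retain a quantitative obstruction.

**Corollary 1.** Let $(A,B)$ be the process of Theorem 1, and let $\|[\tilde A-A,\ \tilde B-B]\|\le\varrho$ with $\varrho>0$. For every schedule as in Theorem 1 there is a disturbance with $\|d(t)\|=1$ such that every input following the schedule gives
$$\sup_t\|(x(t),u(t))\|\ge1/\varrho$$
for the process $(\tilde A,\tilde B)$ started at $x_0=0$.

*Proof.* For $0\le t<p$, put $\phi(t)=\psi e^{A(p-t)}$ and $d(ip+t)=(\operatorname{sgn}\mu)^{i+1}\phi(t)'/\|\phi(t)\|$. Suppose the supremum is $W<1/\varrho$. The model mismatch then acts on $(A,B)$ as an extra disturbance of norm at most $\varrho W<1$. The numbers $q_i=(\operatorname{sgn}\mu)^i\psi x(ip)$ satisfy $q_0=0$ and
$$q_{i+1}\ge|\mu|q_i+(1-\varrho W)\int_0^p\|\phi(t)\|\,dt .$$
They are unbounded, which contradicts $W<\infty$. ∎

### 4.3 A controller that attains the bound

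Continuous feedback applied for a time slightly above $\theta p$ compensates an outage of length $p$. The next lemma reproduces the effect of any input of length $H$ with about $\Omega H/\pi$ buffer entries. It does so up to a change of coordinates $\Lambda$ that commutes with $A$, which is what makes the count independent of $\delta$.

**Lemma 5.** Let $0<\varepsilon_0\le1/100$ and $\gamma\le\varepsilon_0^3\Omega/16$. There are $C_0,H_0$, depending only on $\varepsilon_0,\gamma,\Omega$, with the following property. For every process in $\mathcal P$, every $\delta\le3/\Omega$ and every $H\ge H_0$, there exist

- an integer $h_0\le(1+5\varepsilon_0)\Omega H/\pi$,
- a real invertible matrix $\Lambda$ commuting with $A$, and
- continuous real functions $c_0,\dots,c_{h_0-1}$,

such that
$$\Big\|e^{-At}-\Lambda\sum_{l=0}^{h_0-1}c_l(t)\int_{l\delta}^{(l+1)\delta}e^{-A\tau}d\tau\Big\|\le C_0e^{-2\gamma H},\qquad0\le t\le H. \tag{8}$$

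*Proof.* See Appendix B. ∎

**Theorem 2.** For every $\varepsilon\in\,]0,1[$ there is $c>0$ with the following property. If $\gamma\le c\,\Omega$, there is $p_0$, depending only on $\varepsilon,\alpha,\beta,\gamma,\Omega,\Delta$, such that whenever
$$p\ge p_0,\qquad\delta=\frac\Delta b\le\frac3\Omega,\qquad h\ge(1+\varepsilon)\,\theta\,\frac{\Omega p}{\pi},$$
every process in $\mathcal P$ has a linear remote controller with parameters $(h,\delta)$ that tolerates all DoS signals with $z_0\le p$ and $z_{m+1}-z_m\le p$.

*Proof.* Apply Lemma 5 with $\varepsilon_0=\varepsilon/100$ and $H=\theta p+\Delta$. For large $p$ we have $H\ge H_0$ and $h\ge h_0+1$.

For a compactly supported input $V$ on $[0,\infty[$, define
$$\mathcal IV=\int_0^\infty e^{-A\tau}BV(\tau)\,d\tau .$$
If $V$ is supported in $[0,H]$, let $\mathcal CV$ be the step function equal to $\int_0^Hc_l(t)V(t)\,dt$ on $[l\delta,(l+1)\delta[$ for $l<h_0$, and zero afterwards. By (8),
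$$\|\Lambda\mathcal I\mathcal CV-\mathcal IV\|\le C_0e^{-2\gamma H}\int_0^H\|BV(t)\|\,dt . \tag{9}$$

*The controller.* At time $z_m$ it forms an actual plan $U_m$ and a virtual plan $V_m$. Both are functions of the time elapsed since $z_m$. The unused parts of the previous plans are
$$U_m^-=U_{m-1}(\cdot+z_m-z_{m-1}),\qquad V_m^-=V_{m-1}(\cdot+z_m-z_{m-1}),$$
with $U_0^-=V_0^-=0$. The update is
$$\begin{aligned}
\xi_m&=\Lambda\big(y(z_m)+\mathcal IU_m^-\big)-\mathcal IV_m^-,\\
V_m(\tau)&=Ke^{\Phi\tau}\xi_m\ \text{ for }\tau\le H,\qquad V_m(\tau)=0\ \text{ for }\tau>H,\\
U_m&=U_m^-+\mathcal C(V_m-V_m^-).
\end{aligned}\tag{10}$$
All $z_m$ are multiples of $\delta$. By induction, $U_m$ is a step function on the $\delta$-grid that vanishes from time $h_0\delta$ on. It is therefore a valid packet with last entry zero, and the controller sends it.

*The closed loop.* Put $g=z_{m+1}-z_m\in[\Delta,p]$. Every plan $W$ satisfies
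$$e^{Ag}\mathcal IW=\int_0^ge^{A(g-\tau)}BW(\tau)\,d\tau+\mathcal I\big(W(\cdot+g)\big). \tag{11}$$
Taking $W=U_m$ gives
$$y(z_{m+1})+\mathcal IU_{m+1}^-=e^{Ag}\big(y(z_m)+\mathcal IU_m\big)+o_m,$$
where $\|o_m\|$ is at most a constant times the supremum of $\|d\|+\|n\|$ over $[z_m,z_{m+1}]$. By (10),
$$\Lambda\big(y(z_m)+\mathcal IU_m\big)=\xi_m+\mathcal IV_m+e_m,\qquad e_m:=(\Lambda\mathcal I\mathcal C-\mathcal I)(V_m-V_m^-).$$
Use (11) with $W=V_m$, and recall that $\Lambda$ commutes with $A$. We obtain
$$\xi_{m+1}=e^{A(g-H)_+}e^{\Phi\min\{g,H\}}\xi_m+e^{Ag}e_m+\Lambda o_m .$$

The matrix multiplying $\xi_m$ has norm at most $e^{-\alpha\Delta}$. For $g\le H$ this follows from (2) and $g\ge\Delta$. For $H<g\le p$ it follows from
$$\beta(g-H)-\alpha H\le\beta p-(\alpha+\beta)H=-(\alpha+\beta)\Delta .$$
Next, $\int\|BV_m\|\le(\gamma/\alpha)\|\xi_m\|$ and $\beta p\le\gamma H$. With $\xi_{-1}=0$, (9) gives
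$$\|e^{Ag}e_m\|\le\vartheta\,(\|\xi_m\|+\|\xi_{m-1}\|),\qquad\vartheta=C_0\frac\gamma\alpha e^{-\gamma H}.$$
For large $p$ we have $e^{-\alpha\Delta}+2\vartheta<1$. Then $\xi_m$ is bounded if $o_m$ is bounded, and tends to zero if $o_m$ does.

The same holds for $V_m$. It holds for $U_m$, which is a sum of shifts of the last $h_0$ increments in (10). Since $\Lambda$ is invertible, it holds for $y(z_m)$, and hence for $x(z_m)$. The intervals between successful attempts are bounded, so the loop is stable. ∎

### 4.4 The robustness gap

**Theorem 3.** For all $\varepsilon,\theta\in\,]0,1[$ there is $c>0$ such that the following holds whenever $\beta/(\alpha+\beta)=\theta$ and $\gamma\le c\,\Omega$.

(i) For every $\chi>\Delta$ and every fixed $\delta=\Delta/b\le3/\Omega$,
$$(1-\varepsilon)\frac{\theta\Omega(\chi-\Delta)}{\pi}\le\liminf_{h\to\infty}h\,\mathcal G(h,\delta)\le\limsup_{h\to\infty}h\,\mathcal G(h,\delta)\le(1+\varepsilon)\frac{\theta\Omega(\chi-\Delta)}{\pi}.$$

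(ii) Let $\chi\ge2\Delta$ and $h\ge1$, and set
$$P=\max\Big\{2,\Big\lceil\frac{\pi h}{(1-\varepsilon)\theta\Omega\Delta}\Big\rceil\Big\}.$$
There is one controllable process in $\mathcal P$ for which no remote controller with buffer size $h$, whatever its $\delta$, tolerates $\mathcal D(\chi,\rho)$ for any $\rho>1-1/P$.

*Proof.* For the upper bound in (i), take
$$p=\frac{\pi h}{(1+\varepsilon)\theta\Omega},\qquad 1-\rho=\frac{\chi-\Delta}{p-2\Delta}.$$
For large $h$, Lemma 1 and Theorem 2 give $\mathcal G(h,\delta)\le1-\rho$.

For the lower bound in (i), put $\eta=\chi/\Delta$ and
$$s=\lceil2\eta\rceil,\quad J=h+(s-1)b,\quad k=\Big\lceil\frac{\pi J}{(1-\varepsilon)\theta\Omega\Delta}\Big\rceil,\quad f=1-\frac{\eta-1}{k}.$$
For large $h$ we have $f\ge1/2$, so Lemma 2 applies. Its attack has period $p=(k+s)\Delta$. Within each period the input can change only at multiples of $\delta$ up to $(s-1)\Delta+(h-1)\delta$. The input thus follows a fixed schedule with at most $J$ points, and (7) holds. Theorem 1 gives $\mathcal G(h,\delta)\ge(\eta-1)/k$. Multiply by $h$ and let $h\to\infty$.

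For (ii), use Lemma 2 with $s=1$, $k=P-1$ and $f=1-1/P$. Then apply Theorem 1 with $J=h$ and $p=P\Delta$. ∎

**Remark 1.** By (ii), the gap stays of order at least $1/h$ even if $\delta$ is tuned to the process and to $h$. For $\chi=2\Delta$, the coefficient in (ii) equals the lower coefficient in (i), so such tuning gains nothing beyond the factors $1\pm\varepsilon$.

**Remark 2.** Increasing $\Omega$ enlarges $\mathcal P$. Theorem 2 therefore covers every stabilizable process, with a sufficiently large $\Omega$. It asserts stability only: the matrix $\Lambda$ and the packets can be badly conditioned when $\delta\Omega$ is small.

The last result shows that, for $\delta\Omega<\pi$, the number of inputs in Theorem 1 must grow with $h$.

**Proposition 1.** Let a process in $\mathcal P$ have $n_u$ inputs. If $\delta\Omega<\pi$ and $h\ge2+\lfloor n_u\beta/\alpha\rfloor$, some remote controller tolerates $\mathcal D(\chi,\rho)$ for all $\chi$ and all $\rho<1$.

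*Proof.* Let $\mathcal V$ be the spectral subspace of $A'$ for the closed right half-plane. Put $n_0=\dim\mathcal V$ and $m_0=\dim B'\mathcal V\le n_u$. A unit vector $v\in\mathcal V\cap\ker B'$ satisfies $v'Av=v'\Phi v\le-\alpha$. Extend an orthonormal basis of this intersection to one of $\mathcal V$. This gives
$$0\le\operatorname{tr}(A'|_{\mathcal V})\le\beta m_0-\alpha(n_0-m_0).$$
Since $\delta\Omega<\pi$, the sampled unstable part of the process is controllable (Kalman, Ho and Narendra, 1963), and its input matrix has rank $m_0$. Its controllability index is therefore at most $n_0-m_0+1\le h-1$.

At time $z_m$, add to $U_m^-$ an input of $h-1$ steps, chosen linearly, that cancels the unstable component of $y(z_m)+\mathcal IU_m^-$. By (11) and Lemma 1, every correction after the first is bounded by a constant times the recent disturbance and noise. The input and the unstable component of $x$ thus have the boundedness and convergence properties of Section 2.2. So does the stable component, which is driven by $u$ and $d$. ∎

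## 5. Numerical examples

**Comparison of the coefficients.** For an unstable process, the constants of Feng and Tesi (2017) satisfy $\omega_2/(\omega_1+\omega_2)\ge4/5$, and their sampling condition forces $\delta<1/(2\|\Phi\|)$. Both facts follow because instability implies $\gamma_2\ge\gamma_1$ in their notation. The coefficient of $1/h$ in (3) is then at least $1.6\,\|\Phi\|\chi$. When $\|\Phi\|$ is close to $\Omega$, the coefficient in (4) is smaller by a factor of roughly $5/\theta$ or more. For $\alpha=\beta$ this factor is about ten.

**A process with few inputs.** The example in Feng and Tesi (2017) has $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$, $B=I$ and $\delta=0.1$. Their condition requires $h\ge50$ for the attack they simulate. With their gain $K$, (2) holds with $\alpha=1.09$ and $\beta=1.5$. Proposition 1 shows that a different controller with $h=4$ tolerates every $\rho<1$.

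**An instance of Lemma 3(ii).** Take $J=2$, $N=5$ and $D=2$. Let $\mathcal B$ consist of the products of $(1-w_1)(1-w_2)$ with polynomials whose monomials have degree $2$, $3$ or $4$. Then $\dim\mathcal B=12$. The smallest invariant subspace containing $\mathcal B$ has homogeneous components of dimensions $3,4,5,6,5$. This is a controllable complex process with 23 states and 12 inputs. Two updates per period provide 24 free parameters, yet the proof of Lemma 3(ii) shows that no choice of the two instants reaches every state.

## 6. Concluding remarks

For lightly damped classes of linear processes, the $1/h$ gap between remote and co-located control is unavoidable in the worst case. The buffer must hold one entry per Nyquist period for a fraction $\beta/(\alpha+\beta)$ of the longest outage, and slightly more than this suffices for long outages.

Two questions remain open. The upper and lower constants meet only as $\gamma/\Omega\to0$, and we have not determined the constant for strongly damped classes. Also, if $\delta$ may shrink with $h$ and $\chi>2\Delta$, we know only that the coefficient lies between $\theta\Omega\Delta/\pi$ and $\theta\Omega(\chi-\Delta)/\pi$, up to the factors $1\pm\varepsilon$.

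## Appendix A. Proof of Lemma 4

We obtain the inner product from a linear matrix inequality. If that inequality were infeasible, its dual would produce a quotient violating Lemma 3(i). Put
$$\bar\gamma=\alpha+\beta,\quad\bar A=A+\alpha I,\quad L=(1-\varepsilon/4)\Omega,\quad q=\frac{1-\varepsilon/2}{1-\varepsilon/4}<1 .$$
Choose an integer $k\ge1$ with $q^{2k}\le\varepsilon\theta/24$, and let $F=(\bar A/L)^{2k}$.

Let $\mathfrak b$ be the Butterworth polynomial of degree $k$. Its roots lie in $\operatorname{Re}s<0$, and $|\mathfrak b(\mathrm i\omega)|^2=1+\omega^{2k}$. The eigenvalues $\lambda$ of $\bar A/L$ satisfy $0<\operatorname{Re}\lambda\le\bar\gamma/L$ and $|\operatorname{Im}\lambda|\le q$. By uniform continuity, we can choose $c$, depending only on $\varepsilon$ and $\theta$, so that all of them satisfy
$$|\mathfrak b(\lambda)|^2\le1+2q^{2k}. \tag{12}$$

*Step 1: the matrix inequality.* Fix any basis of $X$. For $R\succeq0$ with range in $\mathcal B$, let
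$$G=G(R)=\int_0^\infty e^{-\bar At}Re^{-\bar A^*t}dt,\qquad\text{so that}\quad\bar AG+G\bar A^*=R .$$
We claim that some such $R$ satisfies
$$G-FGF^*-\frac{R}{2\bar\gamma}\succ0. \tag{13}$$

Suppose not. The left sides of (13) form a convex cone that misses the open cone of positive definite matrices. By separation, there is $Y\succeq0$, $Y\ne0$, whose trace pairing with each left side is nonpositive. Let
$$Z=\int_0^\infty e^{-\bar A^*t}Ye^{-\bar At}dt,\qquad\text{so that}\quad\bar A^*Z+Z\bar A=Y .$$
Take $R=vv^*$ and use that $F$ commutes with $\bar A$. This gives
$$v^*Zv\le\frac{v^*Yv}{2\bar\gamma}+v^*F^*ZFv\qquad(v\in\mathcal B).$$

The subspace $X_0=\ker Z$ is $A$-invariant and proper. Pass to the quotient $X/X_0$, of dimension $n_0\ge1$, with the inner product induced by $Z$. Keep the names $\bar A,F$ for the induced operators, and take adjoints in this inner product. Let $\bar{\mathcal B}$ be the image of $\mathcal B$, of dimension $m_0$. With $E=(\bar A+\bar A^*)/(2\bar\gamma)$ we have
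$$E\succeq0,\qquad\|v\|^2\le\langle Ev,v\rangle+\|Fv\|^2\quad(v\in\bar{\mathcal B}). \tag{14}$$
Moreover,
$$\operatorname{tr}E=n_0\,\frac{\alpha+a}{\bar\gamma}=n_0\Big(1-\theta+\frac{\varepsilon\theta}{4}\Big). \tag{15}$$

*Step 2: the dual certificate cannot exist.* We use von Neumann's inequality (von Neumann, 1951) in its half-plane form. If $M+M^*\succeq0$ and a rational function $\varphi$ has modulus at most one on the closed right half-plane, then $\|\varphi(M)\|\le1$.

The functions $(1\pm s^{2k})/\mathfrak b(s)^2$ satisfy this hypothesis by the maximum principle. With $M=\bar A/L$ we get $\|v\pm Fv\|\le\|\mathfrak b(M)^2v\|$ for every $v$. The parallelogram law then gives
$$I+F^*F\preceq(\mathfrak b(M)^2)^*\,\mathfrak b(M)^2 .$$
Take determinants and use (12). If $\sigma_1\ge\dots\ge\sigma_{n_0}$ are the singular values of $F$, then
$$\sum_j\log(1+\sigma_j^2)\le2n_0\log(1+2q^{2k})\le4q^{2k}n_0 .$$
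Since $\min\{1,t\}\le\log(1+t)/\log2$ for $t\ge0$,
$$\sum_j\min\{1,\sigma_j^2\}\le6q^{2k}n_0\le\frac{\varepsilon\theta}{4}\,n_0. \tag{16}$$

Let $v_1,\dots,v_{m_0}$ be an orthonormal eigenbasis of the compression of $F^*F$ to $\bar{\mathcal B}$, ordered by decreasing eigenvalue. Cauchy interlacing gives $\|Fv_j\|^2\le\sigma_j^2$. By (14),
$$1\le\langle Ev_j,v_j\rangle+\min\{1,\sigma_j^2\}.$$
Summing over $j$ and using (15) and (16) gives $m_0\le rn_0$. This contradicts Lemma 3(i), so (13) is feasible.

*Step 3: the norm bound.* By (13), $G\succ0$. Change coordinates by $G^{-1/2}$, so that $G=I$, and put $C=R/2$ in the new coordinates. Then $C$ has range in $\mathcal B$, and
$$\bar A+\bar A^*=2C,\qquad0\preceq C\preceq\bar\gamma I,\qquad\|\bar A^{2k}\|\le L^{2k}.$$
Write $\bar A=S+C$, with $S$ skew-Hermitian of norm $\sigma$. Expanding $(S+C)^{2k}$ gives
$$\sigma^{2k}=\|S^{2k}\|\le L^{2k}+(\sigma+\bar\gamma)^{2k}-\sigma^{2k}.$$
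If $\sigma\ge(1-\varepsilon/8)\Omega$, this implies
$$2\le\Big(\frac{1-\varepsilon/4}{1-\varepsilon/8}\Big)^{2k}+\Big(1+\frac{c}{1-\varepsilon/8}\Big)^{2k},$$
which is false for small $c$. Hence $\sigma<(1-\varepsilon/8)\Omega$. If also $c\le\varepsilon/8$, then $\|A\|\le\sigma+\|C-\alpha I\|\le\Omega$. ∎

## Appendix B. Proof of Lemma 5

We interpolate $e^{-st}$ at equally spaced imaginary points and bound the remainder by a contour integral.

Put $H_1=(1+\varepsilon_0)H$. Let $M$ be the least integer such that
$$Y:=(2M+1)\pi/H_1\ge(1+2\varepsilon_0)\Omega .$$
For large $H$ we have $Y\le(1+3\varepsilon_0)\Omega$. Thus $h_0:=2M+1$ satisfies the stated bound. Define the rectangles
$$\mathcal R=\{|\operatorname{Re}s|\le\varepsilon_0\Omega,\ |\operatorname{Im}s|\le Y\},\qquad\mathcal R_0=\{|\operatorname{Re}s|\le2\gamma,\ |\operatorname{Im}s|\le\Omega+\gamma\}.$$
The distance from $\mathcal R_0$ to $\partial\mathcal R$ is at least $\varepsilon_0\Omega/2$. Also $\delta\operatorname{diam}\mathcal R\le6.2<2\pi$, so $s\mapsto e^{-\delta s}$ is injective on $\mathcal R$. Let
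$$\varphi(s)=\sinh(H_1s/2)\,e^{-\upsilon s^2},\qquad\upsilon=\frac{\varepsilon_0^2H}{8\Omega},\qquad k(z)=\frac{\delta}{e^{\delta z}-1}.$$
The zeros of $\varphi$ in $\mathcal R$ are the simple interior zeros $s_j=2\pi\mathrm ij/H_1$, $|j|\le M$. For $\delta|z|\le6.2$, the function $|zk(z)|$ is bounded by an absolute constant.

*Step 1: interpolation.* For $|t|\le H/2$ and $s$ inside $\mathcal R$, the residue theorem gives
$$e^{-st}+\sum_{|j|\le M}\frac{e^{-s_jt}}{\varphi'(s_j)}\,\varphi(s)\,k(s_j-s)=\frac{\varphi(s)}{2\pi\mathrm i}\oint_{\partial\mathcal R}\frac{e^{-\zeta t}k(\zeta-s)}{\varphi(\zeta)}\,d\zeta=:\mathcal E_t(s),$$
where $\varphi'$ is the derivative. At the nodes, the identity holds by continuity.

Write $w=e^{-\delta s}$ and $w_j=e^{-\delta s_j}$. Then $k(s_j-s)=\delta w_j/(w-w_j)$. The function
$$D(s)=\frac{\varphi(s)}{\prod_j(w-w_j)}$$
is holomorphic and free of zeros near $\mathcal R$, and real on the real axis. Each product $\varphi(s)k(s_j-s)$ equals $D(s)$ times a polynomial of degree $2M$ in $w$. Consequently
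$$e^{-st}=D(s)\sum_{l=0}^{2M}\tilde c_l(t)\,e^{-l\delta s}+\mathcal E_t(s) \tag{17}$$
with continuous functions $\tilde c_l$.

*Step 2: the remainder.* On $\mathcal R_0$,
$$|\varphi(s)|\le\exp\big(H_1\gamma+\upsilon(1+\varepsilon_0)^2\Omega^2\big).$$
On the horizontal sides of $\mathcal R$ we have $|\sinh(H_1\zeta/2)|=\cosh(H_1\operatorname{Re}\zeta/2)$. Hence, on those sides,
$$|e^{-\zeta t}/\varphi(\zeta)|\le2\exp\big(-\upsilon(Y^2-\varepsilon_0^2\Omega^2)\big).$$
On the vertical sides, for large $H$, we have $|\sinh(H_1\zeta/2)|\ge\frac14e^{H_1\varepsilon_0\Omega/2}$. Hence, on those sides,
$$|e^{-\zeta t}/\varphi(\zeta)|\le4\exp\big(-\varepsilon_0^2\Omega H/2+\upsilon\varepsilon_0^2\Omega^2\big).$$
Now use
$$(1+2\varepsilon_0)^2-\varepsilon_0^2-(1+\varepsilon_0)^2\ge2\varepsilon_0,\qquad(1+\varepsilon_0)^2+\varepsilon_0^2\le2 .$$
They yield, for a constant $C_1$ depending only on $\varepsilon_0$,
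$$\sup_{\mathcal R_0}|\mathcal E_t|\le C_1\exp\big(H_1\gamma-\varepsilon_0^3\Omega H/4\big).$$

*Step 3: substitution of $A$.* By (2), the numerical range of $A$ lies in $\{|\operatorname{Re}s|\le\gamma,\ |\operatorname{Im}s|\le\Omega\}$. Thus $\|(sI-A)^{-1}\|\le1/\gamma$ on $\partial\mathcal R_0$, and also $\|e^{-AH/2}\|\le e^{\gamma H/2}$. Cauchy's formula and $\gamma\le\varepsilon_0^3\Omega/16$ give
$$\|e^{-AH/2}\mathcal E_t(A)\|\le C_0\,e^{2\gamma H-\varepsilon_0^3\Omega H/4}\le C_0\,e^{-2\gamma H}.$$
The matrix $\int_0^\delta e^{-A\tau}d\tau$ is invertible because $\delta\|A\|<2\pi$. Set
$$\Lambda=e^{-AH/2}D(A)\Big(\int_0^\delta e^{-A\tau}d\tau\Big)^{-1},\qquad c_l(t)=\operatorname{Re}\tilde c_l(t-H/2).$$
The matrix $\Lambda$ is real, invertible and commutes with $A$. Evaluate (17) at $A$ and at time $t-H/2$, multiply by $e^{-AH/2}$, and take real parts. This proves (8). ∎
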